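# Systematic MDS Codes Are Asymptotically Optimal for Random Sampling PIR from Separately Encoded DNA Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who retrieves a file from DNA storage by random sampling reveals information through the pools that are read and the times at which reading stops. We study how small this leakage can be when the storage code may be chosen. The database is partitioned among $m$ pools. Each pool encodes $k$ single-strand files into $\alpha$ strands, which are sampled uniformly and without noise. For $m,\alpha\to\infty$ and $k/\alpha\to\rho\in(0,1)$, we determine in closed form the optimal tradeoff between the expected number of reads and the mutual-information leakage, for every number of colluding pools. The optimum is over all such codes, linear or not, and all schemes that adapt to the labels of the sampled strands. Systematic MDS codes over large fields attain it at every rate and every leakage level. For full collusion, we also prove a lower bound that allows coding across pools, and we show that such coding strictly improves the tradeoff. For uncoded pools of any size, this bound gives the optimal cost to within the cost of reading one pool.

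## I. Introduction

Data stored in DNA is read by drawing strands at random from a pool, and the number of reads is a main cost of the system. Coding lowers this cost, but the best code depends on the task. MDS codes are optimal for recovering an entire pool [1]. They are not optimal for recovering one prescribed file, where codes that release some files early do better [2], [3]. The conflict between early and complete recovery is also familiar from rateless codes [4].

Private information retrieval (PIR) [5] lies between these two tasks. The user wants one file, but must recover others in order to hide it. Wang *et al.* [6] formalized this for one uncoded pool as sequential random sampling DNA PIR (SRS DNA PIR).

In [7], which is our starting point, Wang, Silberstein, and Yaakobi partition an uncoded database among $m$ colluding pools. They characterize the cost–leakage tradeoff for pools of two files, and leave larger pools and partial collusion open. In [8], they study a linearly coded pool and non-colluding copies of it. For one pool, they give a counting lower bound, analyze MDS and simplex codes, and optimize over all linear codes when there are two files. To our knowledge, the best code for many files and positive leakage has not been identified.

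In this paper, each pool in the model of [7] encodes its own files by an arbitrary code of rate $\rho$. Define
$$t_\rho=\ln\frac1{1-\rho},\qquad 
\Psi(c)=\begin{cases}1-\ln c,&0<c\le1,\\ e^{1-c},&c\ge1.\end{cases}$$
We prove that, for many large pools that all collude, the least leakage achievable with $c\le t_\rho$ reads per stored strand tends to
$$\Psi(c)-\Psi(t_\rho)\quad\text{nats}.$$
If only $s$ of the $m$ pools collude, this value is multiplied by $s/m$. Systematic MDS codes attain the whole curve. In this regime, the codes that speed up non-private access therefore give no advantage.

The main work is the converse. It rests on entropy inequalities, valid for every code, which show that recovering files early forces redundant reads later. A potential function then shows that the loss is at least as large as the gain.

Section II gives the model and the main theorem. Section III proves the converse, together with a bound for codes that span several pools. Section IV gives the constructions, Section V compares the results numerically, and Section VI lists open questions.

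## II. System Model and Background

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\ln_+x=(\ln x)_+$. Leakage is measured in nats. The function $\Psi$ is decreasing, convex, and continuously differentiable. Let
$$\gamma_i=\frac{\alpha}{\alpha-i+1},\qquad g(d)=\sum_{i=1}^d\gamma_i .$$
Thus $g(d)$ is the expected number of uniform draws needed to see $d$ out of $\alpha$ strands. As in [7], a pool is called a server.

**Definition 1 (Storage code).** Let $1\le k\le\alpha$ and $n=mk$. An $(m,\alpha,k)$ *code* over a finite alphabet $\Sigma$, with $|\Sigma|\ge2$, is an injective map from files $F\in\Sigma^n$ to labeled strands $C\in\Sigma^{m\alpha}$. Each of $m$ servers holds $\alpha$ of the strands. The code is *partitioned* if the files are split into $m$ sets of size $k$ and the strands of server $j$ depend only on the $j$-th set. Different servers may use different encoders.

For a set $A$ of labels, let $S(A)$ be the set of all $x$ such that $F_x$ is a function of $C_A$. These files are *recovered* from $A$.

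**Definition 2 (SRS DNA PIR scheme, after [7], [8]).** The desired index $X$ is uniform on $[n]$. A query to a server returns one of its strands, uniformly and with replacement. The user chooses the next server, or stops, based on $X$, private randomness, and the labels seen so far. File $X$ must be recovered when the user stops.

Let $R$ be the sequence of returned labels, and let $R^T$ be its subsequence from the servers in $T\subseteq[m]$. Let $\tau_j$ be the number of queries to server $j$. A scheme $\mathcal S$ is evaluated by two quantities.

- **Download cost:** $E_{\mathcal S}=\sum_j\mathbb E[\tau_j]$.
- **Privacy leakage to $s$ colluding servers:** $L^{(s)}_{\mathcal S}=\max_{|T|=s}I(X;R^T)$.

The setting of [7] is the identity code with $k=\alpha$ and $s=m$. In the proofs, each server draws an infinite sequence of samples in advance, independently of $X$, and answers its queries from this sequence.

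**Problem 1.** Determine $L^{(s)}_{m,\alpha,k}(E)$, the infimum of $L^{(s)}_{\mathcal S}$ over all alphabets, all partitioned $(m,\alpha,k)$ codes, and all schemes with $E_{\mathcal S}\le E$.

**Theorem 1.** *Fix $0<\rho<1$ and $c>0$. If $m,\alpha\to\infty$ and $k/\alpha\to\rho$, then, uniformly in $s\in[m]$,*
$$\frac ms\,L^{(s)}_{m,\alpha,k}(cm\alpha)\longrightarrow\big(\Psi(c)-\Psi(t_\rho)\big)_+ .$$
*The limit is attained when every server uses a systematic $[\alpha,k]$ MDS code, which exists over every finite field of size at least $\alpha$. The lower bound does not require $m\to\infty$.*

We use two known results.

**Fact 1 ([7, Lemma 1]).** If $D_j$ is the number of distinct strands obtained from server $j$, then $E_{\mathcal S}\ge\sum_j\mathbb E[g(D_j)]$. This statement concerns only the labels, so it holds for every code.

**Fact 2 ([9], [10]).** There is an absolute constant $\kappa>0$ with the following property. If an event determined by $\alpha$ independent bits, of any bias, has probability $\mu$, then some bit is pivotal with probability at least $\kappa\mu(1-\mu)(\ln\alpha)/\alpha$. A bit is pivotal if flipping it changes whether the event occurs.

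## III. Lower Bounds on the Cost-Leakage Tradeoff

To analyze a code, we give the files independent uniform contents. The symbols $\mathsf H$ and $\mathsf I$ denote entropy and mutual information of contents, in base $|\Sigma|$, with all sets of labels held fixed. A file has entropy $1$, and a strand has entropy at most $1$.

### A. Recovery Curves of an Arbitrary Code

Consider one server of a partitioned code, with files $F=(F_1,\dots,F_k)$ and strands $C_1,\dots,C_\alpha$. Fix a set $P\subseteq[\alpha]$ of strands that are given for free; it is needed in Section III-C. Every other strand arrives at an independent exponential time of mean $1$. Let $A_t$ consist of $P$ and the strands that have arrived by time $t$, and write $p=1-e^{-t}$. Define
$$U(t)=\frac{\mathbb E[k-|S(A_t)|]}{\alpha},\qquad 
G(t)=\frac{\mathbb E\,\mathsf H(F\mid C_{A_t})}{\alpha},\qquad 
Y(t)=\frac{\mathbb E\sum_\ell\mathsf H(C_\ell\mid C_{A_t})}{\alpha}.$$
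These measure the missing files, the missing information, and the information in the next read.

In this subsection and the next, $\rho$ denotes $G(0)$, and we assume $0<\rho<1$. If $P=\emptyset$, this is the rate $k/\alpha$.

All three functions are polynomials in $e^{-t}$. Every set function $f$ satisfies
$$\frac{d}{dt}\mathbb E f(A_t)=\mathbb E\sum_\ell\big[f(A_t\cup\{\ell\})-f(A_t)\big].$$
Consequently,
$$-G'=Y,\qquad -Y'=\frac1\alpha\mathbb E\sum_{\ell,\ell'}\mathsf I(C_\ell;C_{\ell'}\mid C_{A_t})\ge Y,\tag{1}$$
where the inequality keeps only the terms with $\ell=\ell'$. The first identity underlies the area theorem for erasure channels [11]. We also have
$$0<G\le U,\qquad G\le Y\le 1-p,\qquad G\ge\rho-p.\tag{2}$$
Here $G>0$ because $A_t=P$ has positive probability, and $G\le Y$ because the strands together determine $F$. The last bound follows by integrating $-G'\le e^{-t}$.

We now split the information in a read into two parts. Given $A$, let $S_\ell=S(A\cup\{\ell\})$ and $b_\ell=\mathsf H(F_{S_\ell}\mid C_A)$. Since $F_{S_\ell}$ is a function of $(C_A,C_\ell)$,
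$$\mathsf H(C_\ell\mid C_A)=b_\ell+\mathsf H(C_\ell\mid C_A,F_{S_\ell}).\tag{3}$$
Taking $A=A_t$, put $B=\frac1\alpha\mathbb E\sum_\ell b_\ell$ and $\Delta=Y-B\ge0$. Thus $B$ is the part of a read that completes files, and $\Delta$ is the rest.

**Lemma 1.** *For every code and every $t\ge0$,*
$$-U'\ge B,\qquad U\ge G+\frac p{1-p}\Delta,\qquad -Y'\ge\Delta+\frac{B^2}{U}.$$

*Proof.* The first inequality follows from $b_\ell\le|S_\ell\setminus S(A)|$.

For the second, the chain rule gives
$$k-|S(A)|-\mathsf H(F\mid C_A)=\mathsf H(C_A\mid F_{S(A)})\ge\sum_{\ell\in A\setminus P}\mathsf H(C_\ell\mid C_{A\setminus\{\ell\}},F_{S(A)}).$$
At $A=A_t$, the left side has mean $\alpha(U-G)$. If $P\subseteq A'$ and $\ell\notin A'$, then $\Pr(A_t=A'\cup\{\ell\})=\frac p{1-p}\Pr(A_t=A')$. By (3), the right side therefore has mean $\alpha\frac p{1-p}\Delta$.

For the third, fix $A$. Let $h_{x\ell}=\mathsf H(F_x\mid C_A,F_{S_\ell\cap[x-1]})$ if $x\in S_\ell$, and let $h_{x\ell}=0$ otherwise. Then $0\le h_{x\ell}\le1$ and $\sum_xh_{x\ell}=b_\ell$. Moreover, $h_{x\ell}=0$ for $x\in S(A)$.

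Given $C_A$, each of $C_\ell$ and $C_{\ell'}$ determines $F_{S_\ell\cap S_{\ell'}}$. Hence
$$\mathsf I(C_\ell;C_{\ell'}\mid C_A)\ge\mathsf H(F_{S_\ell\cap S_{\ell'}}\mid C_A)\ge\sum_{x\in S_\ell\cap S_{\ell'}}h_{x\ell}\ge\sum_xh_{x\ell}h_{x\ell'}.$$
For $\ell=\ell'$, the gap in the first step is exactly the last term of (3). Summing in (1) gives
$$-Y'\ge\Delta+\frac1\alpha\mathbb E\sum_{x\notin S(A_t)}\Big(\sum_\ell h_{x\ell}\Big)^2\ge\Delta+\frac{B^2}U,$$
by the Cauchy–Schwarz inequality. ∎

Define the normalized curves
$$y=\max\{Y,\,G/\rho\},\qquad v=\min\{U/\rho,\,y\}.$$
They are continuous and piecewise polynomial in $e^{-t}$, with finitely many pieces. All statements about derivatives exclude the breakpoints.

**Lemma 2.** *We have $v(0)=y(0)=1$, and*
$$0<G/\rho\le v\le y\le e^{-t},\qquad -G'\le y\le -v',\qquad -vy'\ge y^2.\tag{4}$$

*Proof.* The initial values, the first chain, and $-G'\le y$ follow from (1), (2), and the inequality $-y'\ge y$. The latter holds because $-Y'\ge Y$ and $-G'=Y\ge G$. It also proves the two remaining inequalities on every piece where $v=y$.

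Suppose $v<y$. Since $G\le U$, we then have $y=Y$, $v=U/\rho$, and $U<\rho Y$. Put $\bar p=\min\{p,\rho\}$. By (2), $G\ge\rho-\bar p$ and $Y\le1-\bar p$. The second inequality of Lemma 1 now gives
$$(1-\bar p)U\ge(\rho-\bar p)Y+\bar p\Delta.\tag{5}$$
Together with $U<\rho Y$, this yields $\bar p\Delta<\bar p(1-\rho)Y$. Hence $\Delta<(1-\rho)Y$. It follows that $-U'\ge B>\rho Y$, which proves $-v'\ge y$.

Substituting $Y\ge\Delta/(1-\rho)$ into (5) gives $U\ge\rho\Delta/(1-\rho)$. By the third inequality of Lemma 1 and Cauchy–Schwarz,
$$-UY'\ge U\Delta+B^2\ge\rho\Big(\frac{\Delta^2}{1-\rho}+\frac{B^2}{\rho}\Big)\ge\rho(\Delta+B)^2=\rho Y^2 .$$
This is $-vy'\ge y^2$. ∎

For long systematic MDS codes and $t<t_\rho$, the limiting curves are $v=y=e^{-t}$ and $G=\rho-p$. They satisfy all three differential inequalities in (4) with equality.

### B. From Recovery Curves to the Tradeoff

Set
$$\theta=\min\{1,t_\rho\},\qquad z_0=\frac1\theta,\qquad z_1=\frac{e^\theta}\theta,\qquad \phi(z)=z\ln_+\frac{z_1}z .$$
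The function $\phi$ is concave on $(0,z_1]$, and $\phi(z_0)=1$. It is nonincreasing on $[z_0,\infty)$, since $z_0\ge z_1/e$.

For $t\ge0$ and $w>0$, write $z=w/y(t)$ and define the potential
$$\Phi(t,w)=\max_{0<a\le z_1}\big\{aG(t)-v(t)\psi_a(z)\big\},$$
where
$$\psi_a(z)=\int_0^a\Big(1-\frac zb\Big)_+db=a-\min\{a,z\}-z\ln_+\frac az\ \ge0 .$$
The maximizer is unique and equals
$$a=\min\Big\{z_1,\ \frac{z}{1-G/v}\Big\}\le\min\{z_1,\,ze^{t_\rho}\},\tag{6}$$
with equality at $t=0$. Since it is unique, derivatives of $\Phi$ may be computed with $a$ held fixed. Note that $\partial_z\psi_a=-\ln_+(a/z)$. Let
$$\sigma(t,w)=v-w\,\partial_w\Phi=v\Big(1-z\ln_+\frac az\Big).$$

**Lemma 3.** *The potential has the following properties.*

1. $\partial_t\Phi(t,w)\ge-w$ *and* $\Phi(t,w)\le z_1e^{-t}$.
2. $\sigma(t,w)\ge0$.
3. *If $t>0$, $w\ge z_0$, and $wt\le1-v(t)$, then $\sigma(t,w)\ge\sigma(0,w)$.*

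*Proof.* 1) By (4),
$$\partial_t\Phi=aG'-v'\psi_a(z)+\frac{-vy'}{y}\,z\ln_+\frac az\ge y\Big(-a+\psi_a(z)+z\ln_+\frac az\Big)=-y\min\{a,z\}\ge-w .$$
Also, $\Phi\le z_1G\le z_1e^{-t}$.

2) We need $z\ln_+(a/z)\le1$. If $t_\rho\ge1$, then $a\le e$, and $z\ln_+(e/z)\le1$ for all $z$. Suppose $t_\rho<1$. For $z\le z_0$, (6) bounds the expression by $zt_\rho\le1$. For $z\ge z_0$, it is at most $\phi(z)\le1$.

3) The assumptions give $t<1/z_0=\theta$, so $p<\rho$. Since $v\ge G/\rho\ge1-p/\rho$, they also give $w\le\bar w:=p/(\rho t)$.

At time $0$ the maximizer is $z_1$, because $we^{t_\rho}\ge z_1$. Thus $\sigma(0,w)=1-\phi(w)$. At time $t$ we have $z\ge we^t\ge z_0$, so
$$\sigma(t,w)\ge v\,(1-\phi(z))\ge(1-p/\rho)\big(1-\phi(we^t)\big).$$
It remains to show that
$$f(w):=(1-p/\rho)\big(1-\phi(we^t)\big)-1+\phi(w)\ge0\quad\text{on }[z_0,\bar w].$$
Since $\rho\ge1-e^{-\theta}$,
$$\bar we^t=\frac{e^t-1}{\rho t}\le\frac{e^\theta-1}{\rho\theta}\le z_1 .$$
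Hence $\phi(we^t)=e^t(\phi(w)-wt)$ on this interval, and in particular $\phi(w)\ge wt$. With $\beta=e^t(1-p/\rho)\in[0,1]$, we obtain
$$f(w)=(1-\beta)\phi(w)+\beta wt-p/\rho .$$
This function is concave, and $f(\bar w)\ge\bar wt-p/\rho=0$. Finally, $f(z_0)\ge0$ by the definition of $f$, because $\phi(z_0e^t)\le\phi(z_0)=1$. ∎

In the next lemma, $W_i$ plays the role of the probability that the server is still being read during the $i$-th time interval.

**Lemma 4.** *Let $0=t_0<\dots<t_I=M$ with $M\ge1$, and let $1=W_0\ge W_1\ge\dots\ge W_I>0$. If $\sum_{i=1}^IW_i(t_i-t_{i-1})\le c$, then*
$$\sum_{i=0}^{I-1}v(t_i)\ln\frac{W_i}{W_{i+1}}\ge\Psi(c)-\Psi(t_\rho)-z_1e^{-M}.\tag{7}$$

*Proof.* The left side is nonnegative, so we may assume $c<t_\rho$. Let $\lambda=|\Psi'(c)|$ and $w_i=\lambda W_i$. The left side of (7) is at least $\ln\lambda-\lambda c+J(w)$, where
$$J(w)=-\ln w_1+\sum_{i=1}^{I-1}v(t_i)\ln\frac{w_i}{w_{i+1}}+\sum_{i=1}^Iw_i(t_i-t_{i-1}).$$
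Replace $w$ by a minimizer of $J$ subject to $\lambda\ge w_1\ge\dots\ge w_I>0$. A minimizer exists: $v$ is positive and strictly decreasing, so every $-\ln w_i$ has a positive coefficient.

If $w_i>w_{i+1}$, then $w_1,\dots,w_i$ can be scaled down slightly by a common factor. This cannot decrease $J$, and therefore
$$w_it_i\le\sum_{r\le i}w_r(t_r-t_{r-1})\le1-v(t_i).\tag{8}$$
Scaling all coordinates gives $w_IM\le1$ in the same way. Hence $w_I\le z_0$.

Let $\Gamma(w)=\Phi(0,w)-\ln w$, so that $\Gamma'(w)=-\sigma(0,w)/w\le0$. Part 1 of Lemma 3 gives $w_i(t_i-t_{i-1})\ge\Phi(t_{i-1},w_i)-\Phi(t_i,w_i)$. Summing over $i$,
$$J\ge\Gamma(w_1)+\sum_{i=1}^{I-1}\int_{w_{i+1}}^{w_i}\sigma(t_i,w)\frac{dw}w-z_1e^{-M}.$$
All integrands are nonnegative by part 2. If $w_1>z_0$, the intervals of integration cover $[z_0,w_1]$. By (8) and part 3, the sum is then at least
$$\int_{z_0}^{w_1}\sigma(0,w)\frac{dw}w=\Gamma(z_0)-\Gamma(w_1).$$
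Since $\Gamma$ is nonincreasing and $w_1\le\lambda$, in all cases
$$J\ge\Gamma(\min\{\lambda,z_0\})-z_1e^{-M}.$$

It remains to check that $\ln\lambda-\lambda c+\Gamma(\min\{\lambda,z_0\})=\Psi(c)-\Psi(t_\rho)$.

- Suppose $c\le1$. Then $\lambda=1/c\ge z_0$, and $\Phi(0,z_0)=1+z_0-(1-\rho)z_1$. This equals $1$ if $t_\rho\le1$, and $2-e(1-\rho)$ otherwise. In both cases $\Gamma(z_0)=2-\Psi(t_\rho)$, as required.
- Suppose $1<c<t_\rho$. Then $\lambda=e^{1-c}<1=z_0$, and the maximizer for $\Phi(0,\lambda)$ is $a=e$. Thus $\Phi(0,\lambda)=\lambda(1+c)-e(1-\rho)=\lambda c+\Psi(c)-\Psi(t_\rho)$, as required. ∎

### C. Adaptive Schemes

We use a standard variational bound [12]. Let $O$ be a discrete random variable, and let $u(x,O)\ge0$ be bounded, with $u(X,O)>0$. Then
$$I(X;O)\ge\mathbb E\ln u(X,O)+1-\frac1n\mathbb E\sum_{x=1}^nu(x,O).\tag{9}$$
This follows by applying $\ln r\le r-1$ to the ratio $u(X,O)/(n\Pr(X\mid O))$.

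For a partitioned code, let $N_j$ be the number of files of server $j$ that are recovered when the scheme stops. Define
$$L_j=\frac1k\sum_{r=1}^k\ln\frac1{\Pr(N_j\ge r)} .$$

**Lemma 5.** *Every scheme for a partitioned code satisfies $I(X;R^T)\ge\frac1m\sum_{j\in T}L_j$ for all $T\subseteq[m]$.*

*Proof.* Order the files of each server by the time at which its infinite sample sequence recovers them, breaking ties by index. Let $\pi(x)\in[k]$ be the position of $x$. A file $x$ of server $j$ is recovered exactly when $\pi(x)\le N_j$. The responses of server $j$ determine whether this holds and, if so, the value of $\pi(x)$.

Since $X$ is independent of the sample sequences, its server and its position are jointly uniform on $[m]\times[k]$. In particular, $\Pr(N_j\ge r)>0$ for all $j$ and $r\le k$.

For a file $x$ of a server $j\in T$, let $u(x,R^T)=1/\Pr(N_j\ge r)$ if $\pi(x)=r\le N_j$, and let $u=0$ if $x$ is not recovered. For files of the other servers, let $u=1$. Then $\mathbb E\sum_xu=n$ and $\mathbb E\ln u(X,R^T)=\frac1m\sum_{j\in T}L_j$. Now apply (9). ∎

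Lemma 4 concerns average recovery, whereas an adaptive user can stop after lucky samples. We handle this with the coalition argument of [9]. Giving away $o(\alpha)$ well-chosen strands makes the lucky outcomes typical.

**Lemma 6.** *Fix $\varepsilon>0$, and let $\alpha\to\infty$ with $k/\alpha\to\rho\in(0,1)$. For all sufficiently large $\alpha$, every scheme for every partitioned code, with any $m$, satisfies*
$$L_j\ge\Psi\big(\mathbb E[\tau_j]/\alpha+3\varepsilon\big)-\Psi(t_\rho)-\varepsilon\qquad\text{for all }j.$$

*Proof.* Let $t_i=i\varepsilon$. Fix $M=t_I\ge1$ with $z_1e^{-M}<\varepsilon/2$, and put $\eta=(\ln\alpha)^{-1/2}$. All $o(1)$ terms below are uniform over codes, schemes, $m$, and $j$.

Attach to the samples of server $j$ the arrival times of an independent Poisson process of rate $\alpha$. Let $A^0_t$ be the set of labels that have arrived by time $t$. It contains each label independently with probability $1-e^{-t}$. For $i\in[I]$, let $n_i$ be the largest integer such that
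$$\Pr\big(|S(A^0_{t_i})|\ge n_i\big)\ge\eta .$$
The numbers $n_i$ are nondecreasing in $i$.

*Step 1: choosing the free strands.* Start with $P=\emptyset$. Suppose that one of the increasing events $\{|S(A^0_{t_i}\cup P)|\ge n_i\}$ has probability less than $1-\eta$. Its probability is at least $\eta$. By Fact 2, adding a suitable label to $P$ raises this probability by at least
$$e^{-M}\kappa\,\eta(1-\eta)\frac{\ln\alpha}\alpha ,$$
and it does not lower the probability of any of the other events. After $O(\alpha/\sqrt{\ln\alpha})$ steps, all $I$ events have probability at least $1-\eta$.

Form the curves of Section III-A with this set $P$. Their parameter $\rho'=G(0)$ lies between $(k-|P|)/\alpha$ and $k/\alpha$, so $\rho'=\rho+o(1)$. Moreover,
$$v(t_i)\le\frac{U(t_i)}{\rho'}\le\frac{k-n_i+\eta k}{\alpha\rho'}=1-\frac{n_i}k+o(1).\tag{10}$$

*Step 2: comparing with the scheme.* If $N_j>n_i$, then at least one of the following occurs:

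- $\tau_j>\alpha t_{i-1}$;
- fewer than $\alpha t_{i-1}$ samples arrive by time $t_i$;
- $|S(A^0_{t_i})|>n_i$.

The second event has probability $o(1)$ by Chebyshev's inequality. The third has probability less than $\eta$. Put $W_0=W_1=1$ and
$$W_{i+1}=\min\big\{1,\ \Pr(\tau_j>\alpha t_{i-1})+\varepsilon/M\big\},\qquad 1\le i<I.$$
For large $\alpha$, we get $\Pr(N_j\ge r)\le W_{i+1}$ whenever $r>n_i$. Thus $-\ln\Pr(N_j\ge r)$ is at least the sum of $\ln(W_i/W_{i+1})$ over those $i\in[I-1]$ with $n_i<r$. Averaging over $r$ and using (10),
$$L_j\ge\sum_{i=1}^{I-1}\Big(1-\frac{n_i}k\Big)\ln\frac{W_i}{W_{i+1}}\ge\sum_{i=0}^{I-1}v(t_i)\ln\frac{W_i}{W_{i+1}}-o(1).$$
The error is $o(1)$ because the logarithms sum to at most $\ln(M/\varepsilon)$. Finally,
$$\varepsilon\sum_{i=1}^IW_i\le3\varepsilon+\varepsilon\sum_{r\ge1}\Pr(\tau_j>\alpha r\varepsilon)\le3\varepsilon+\mathbb E[\tau_j]/\alpha .$$
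Apply Lemma 4 with parameter $\rho'$. Its constants are continuous in this parameter, so the claim follows. ∎

*Proof of the lower bound in Theorem 1.* Let $E_{\mathcal S}\le cm\alpha$. Average Lemma 5 over all sets $T$ of size $s$. Since $\Psi$ is convex and decreasing, Lemma 6 gives
$$\frac msL^{(s)}_{\mathcal S}\ge\frac1m\sum_{j=1}^mL_j\ge\Psi(c+3\varepsilon)-\Psi(t_\rho)-\varepsilon$$
for large $\alpha$. Leakage is nonnegative and $\varepsilon$ is arbitrary, which proves the bound. ∎

### D. Codes Across Servers

The next bound holds for all parameters and does not assume a partitioned code. In particular, it covers servers with overlapping contents.

**Theorem 2.** *Let $\chi(x)=\min\{x,1\}+\ln_+x$. For every $(m,\alpha,k)$ code, every scheme $\mathcal S$, and every $\lambda>0$,*
$$L^{(m)}_{\mathcal S}+\lambda\frac{E_{\mathcal S}}n\ge\frac1k\sum_{i=1}^k\chi(\lambda\gamma_i).$$

*Proof.* Let $\omega$ record the order in which the strands of each server first appear in its infinite sample sequence. Given $R$ and $X$, the unseen strands appear in uniformly random order. Hence $I(X;R)=I(X;R,\omega)$.

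Let $\mathcal L_i$ be the set of the $m$ strands that are $i$-th in their servers, and let $\mathcal L_{<i}=\mathcal L_1\cup\dots\cup\mathcal L_{i-1}$. Define
$$q_{xi}=\mathsf I\big(F_x;C_{\mathcal L_i}\mid F_{[x-1]},C_{\mathcal L_{<i}}\big).$$
These numbers depend only on $\omega$. The chain rule gives $\sum_iq_{xi}=1$ and $\sum_xq_{xi}\le m$.

Let $A$ be the set of strands read, and let $S=S(A)$. For every $i$,
$$\sum_{x\in S}\sum_{r\ge i}q_{xr}=\sum_{x\in S}\mathsf H(F_x\mid F_{[x-1]},C_{\mathcal L_{<i}})\le\mathsf H(F_S\mid C_{\mathcal L_{<i}})\le|A\setminus\mathcal L_{<i}| .$$
Multiply by $\gamma_i-\gamma_{i-1}\ge0$, where $\gamma_0:=0$, and sum over $i$. This gives
$$\sum_{x\in S}\sum_iq_{xi}\gamma_i\le\sum_jg(D_j).$$

Now let $u(x,R,\omega)=\mathbf 1\{x\in S\}\sum_iq_{xi}\max\{1,\lambda\gamma_i\}$. By the last inequality and Fact 1,
$$\mathbb E\sum_xu\le\lambda E_{\mathcal S}+\mathbb E\sum_{x,i}q_{xi}(1-\lambda\gamma_i)_+ .$$
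Since $X\in S$ and $X$ is independent of $\omega$, concavity of the logarithm gives
$$\mathbb E\ln u(X,R,\omega)\ge\frac1n\mathbb E\sum_{x,i}q_{xi}\ln_+(\lambda\gamma_i).$$
Substituting both bounds into (9),
$$L^{(m)}_{\mathcal S}+\lambda\frac{E_{\mathcal S}}n\ge\mathbb E\sum_i\Big(\frac1n\sum_xq_{xi}\Big)\chi(\lambda\gamma_i).$$
The weights in parentheses sum to $1$, and each is at most $1/k$. Since $\chi(\lambda\gamma_i)$ increases with $i$, the theorem follows. ∎

## IV. Constructions of SRS DNA PIR Schemes

### A. Optimal Scheme for Partitioned Codes

Randomized stopping was used in [6], [8], and decoy servers in [7]. In the subset scheme of [7], a selected decoy is read in the same way as the desired server. Here the desired server instead follows the decoy distribution conditioned on recovery. This is the usual form of an optimal test channel in rate-distortion theory; related uses appear in weakly-private retrieval [13] and in padding [14].

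**Construction 1.** Every server uses a systematic $[\alpha,k]$ MDS code. Fix $1\ge W_1\ge\dots\ge W_k>0$, and let $D\in\{0,\dots,k\}$ satisfy $\Pr(D\ge i)=W_i$. Visit the servers in a fixed order.

1. At a server that does not hold $X$, draw a fresh copy of $D$ and read until $D$ distinct strands have been seen.
2. At the server that holds $X$, read until either the systematic strand of $X$ or $k$ distinct strands have been seen. Let $K$ be the number of distinct strands at that moment. Draw $D$ conditioned on $D\ge K$, and continue until $D$ distinct strands have been seen.

The file is always recovered. The variable $K$ is the minimum of $k$ and a uniform element of $[\alpha]$.

**Lemma 7.** *Construction 1 satisfies*
$$E_{\mathcal S}\le m\sum_{i=1}^kW_i\gamma_i+g(k),\qquad L^{(s)}_{\mathcal S}\le\frac sm\,\mathbb E\ln\frac1{W_K}.$$

*Proof.* A decoy costs $\mathbb E[g(D)]=\sum_iW_i\gamma_i$, and the desired server costs at most $g(k)$.

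Let $Q$ be the law that $R^T$ would have if every server were a decoy. The likelihood ratio $\Pr(R^T\mid X)/Q(R^T)$ equals $1/W_K$ if the desired server is in $T$, and equals $1$ otherwise. Its expected logarithm is $I(X;R^T)$ plus a nonnegative divergence. ∎

For $0<c\le d$, define
$$W_{c,d}(t)=\min\Big\{1,\ \frac{\max\{e^{-t},|\Psi'(d)|\}}{|\Psi'(c)|}\Big\},\qquad t\ge0 .$$
This function is continuous, positive, and nonincreasing. It is constant for $t\ge(d-1)_+$. If $\xi$ is exponential with mean $1$, then
$$\int_0^dW_{c,d}(t)\,dt=c,\qquad \mathbb E\ln\frac1{W_{c,d}(\xi)}=\Psi(c)-\Psi(d).\tag{11}$$
Both identities follow by integrating the explicit form
$$W_{c,d}(t)=\begin{cases}c/d,&d\le1,\\ c\,e^{-\min\{t,d-1\}},&c\le1<d,\\ e^{-(\min\{t,d-1\}-c+1)_+},&c>1.\end{cases}$$

*Proof of the upper bound in Theorem 1.* Take $0<c'<\min\{c,t_\rho\}$, and let $W_i=W_{c',t_\rho}(\ln\gamma_i)$. Riemann sums and (11) give
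$$\frac1\alpha\sum_{i=1}^kW_i\gamma_i\to c',\qquad \mathbb E\ln\frac1{W_K}\to\Psi(c')-\Psi(t_\rho).$$
For the second limit, note that $\ln\gamma_K$ converges in law to $\min\{\xi,t_\rho\}$.

Since $g(k)=O(\alpha)$ and $m\to\infty$, the cost in Lemma 7 is eventually at most $cm\alpha$. Letting $c'\uparrow\min\{c,t_\rho\}$ completes the proof. The same scheme works for all $s$. ∎

With $k=\alpha$, the construction applies to the uncoded problem of [7]. It determines the optimal cost for every server size, up to an additive term that does not depend on $m$.

**Corollary 1.** *Consider uncoded storage with all servers colluding. For $\lambda>0$, let*
$$L_\lambda=\frac1\alpha\sum_{i=1}^\alpha\ln_+(\lambda\gamma_i),\qquad c_\lambda=\frac1\alpha\sum_{i=1}^\alpha\min\{\gamma_i,1/\lambda\}.$$
*The infimum of the download cost over schemes with leakage at most $L_\lambda$ lies between $nc_\lambda$ and $nc_\lambda+g(\alpha)$.*

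*Proof.* The right side in Theorem 2 equals $L_\lambda+\lambda c_\lambda$, which gives the lower bound. For the upper bound, apply Lemma 7 with $W_i=\min\{1,1/(\lambda\gamma_i)\}$. ∎

As $\lambda$ varies, $L_\lambda$ takes every value in $[0,\infty)$.

### B. Construction with Separate Parity Servers

The restriction to partitioned codes in Theorem 1 cannot be removed. If the parity strands are stored apart, a user who stops early does not pay for sampling them.

**Construction 2.** Let $\rho=\mu/\nu$ for integers $0<\mu<\nu$. Let $\nu$ divide $m$ and $\alpha$, and put $k=\rho\alpha$. Split the servers into groups of $\nu$. Each group stores its own $\mu\alpha$ files with a systematic $[\nu\alpha,\mu\alpha]$ MDS code, whose systematic strands fill $\mu$ of the servers.

Visit the groups in a fixed order, and read each group for $D$ rounds. In one round, obtain one new strand from each systematic server, in a fixed order. If $D=k$, also obtain $k$ distinct strands from each parity server. This gives $\nu k=\mu\alpha$ strands and decodes the group.

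In a decoy group, draw $D$ as in Construction 1. In the group of $X$, first run until the end of the round in which its systematic strand appears, or of round $k$ if that comes earlier. Call this round $K$, and then draw $D$ conditioned on $D\ge K$.

**Theorem 3.** *Fix a rational $\rho\in(0,1)$ and $0<c<t_\rho$. As $m,\alpha\to\infty$ through multiples of $\nu$, Construction 2 over a sufficiently large field achieves cost at most $(c+o(1))m\alpha$ and*
$$L^{(m)}_{\mathcal S}\le\Psi(c/\rho)-\Psi(t_\rho/\rho)+o(1).$$
*Moreover, $\Psi(c/\rho)-\Psi(t_\rho/\rho)<\Psi(c)-\Psi(t_\rho)$.*

*Proof.* Let $d=t_\rho/\rho$, $W=W_{c/\rho,\,d}$, and $W_i=W(\ln\gamma_i)$. Since $(1-\rho)t_\rho\le\rho$, we have $d-1\le t_\rho$. Thus $W$ is constant on $[t_\rho,\infty)$.

The desired group costs at most $\nu g(k)=o(m\alpha)$. The cost of a decoy group, per stored strand, is
$$\frac\rho\alpha\sum_{i=1}^kW_i\gamma_i+(1-\rho)W_k\frac{g(k)}\alpha .$$
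By (11), this tends to
$$\rho\int_0^{t_\rho}W+(1-\rho)t_\rho W(t_\rho)=\rho\int_0^dW=c .$$
The likelihood ratio against the all-decoy law is again $1/W_K$, so (11) gives the leakage bound.

For the last claim, the function $h(x)=x|\Psi'(x)|$ is nonincreasing, and it is strictly decreasing on $[1,\infty)$. Since $t_\rho/\rho>1$,
$$\Psi(c/\rho)-\Psi(t_\rho/\rho)=\int_c^{t_\rho}h(x/\rho)\frac{dx}x<\int_c^{t_\rho}h(x)\frac{dx}x=\Psi(c)-\Psi(t_\rho).\qquad∎$$

## V. Numerical Comparison

Table I lists the reads per file, $E/n$, at a leakage of one nat, with full collusion and $m,\alpha\to\infty$.

The counting bound is $-\rho^{-1}\ln(1-\rho e^{-L})$. This is the limiting form of [8, Lemma 2] for one coded server, and of [7, Theorem 2] for uncoded servers. For $L\ge1$, optimizing Theorem 2 over $\lambda$ gives the limiting bound
$$E/n\ge e^{1-L}(1-\rho)^{(1-\rho)/\rho}.$$

**Table I. Reads per file at leakage $L=1$.**

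| Rate $\rho$ | Counting bound | Lower bound for all codes (Theorem 2) | Separate parity servers (Theorem 3) | Optimum for partitioned codes (Theorem 1) |
|---|---|---|---|---|
| 0.50 | 0.407 | 0.500 | 0.507 | 0.510 |
| 0.80 | 0.436 | 0.669 | 0.695 | 0.726 |
| 0.90 | 0.447 | 0.774 | 0.810 | 0.847 |
| 0.99 | 0.457 | 0.955 | 0.974 | 0.983 |

For any fixed $L\ge1$, the last three columns are multiplied by $e^{1-L}$. At the listed rates, Construction 2 is therefore within 5% of the bound for all codes throughout this range. As $\rho\to1$ and $L\to\infty$, the ratio of each of these columns to the counting bound tends to $e$.

## VI. Conclusion and Extensions

For many large, separately encoded pools, we determined the tradeoff among storage rate, download cost, and privacy leakage at every collusion size. Systematic MDS codes with independent decoys attain it, and nonlinear codes cannot improve on it.

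Several questions remain open. For codes across servers, Theorems 2 and 3 leave a gap. For a fixed number of servers, including the single-server problem of [8], the lower bound of Theorem 1 applies, but we have not shown it to be tight. Fixed small alphabets, noisy reads, and files that span several strands also need further work.

## References

[1] D. Bar-Lev, O. Sabary, R. Gabrys, and E. Yaakobi, "Cover your bases: How to minimize the sequencing coverage in DNA storage systems," in *Proc. IEEE ISIT*, 2023.

[2] A. Boruchovsky *et al.*, "Making it to first: The random access problem in DNA storage," arXiv:2501.12274.

[3] C. Hofmeister, R. Bitar, and E. Yaakobi, "Random access expectation in DNA data storage: Asymptotic analysis through fountain codes," arXiv:2605.10919.

[4] S. Sanghavi, "Intermediate performance of rateless codes," arXiv:cs/0612075.

[5] B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, 1998.

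[6] C. Wang *et al.*, paper introducing single-server SRS DNA PIR, 2026; cited here as described in [7], where it is reference 26.

[7] C. Wang, N. Silberstein, and E. Yaakobi, "Sequential random sampling PIR with multiple colluding servers in DNA-based data storage," arXiv:2610.10211.

[8] C. Wang, N. Silberstein, and E. Yaakobi, "Random sampling PIR for coded DNA storage," arXiv:2612.43928.

[9] J. Kahn, G. Kalai, and N. Linial, "The influence of variables on Boolean functions," in *Proc. IEEE FOCS*, 1988.

[10] J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, and N. Linial, "The influence of variables in product spaces," *Israel J. Math.*, vol. 77, 1992.

[11] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[12] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

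[13] H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, "The capacity of single-server weakly-private information retrieval," arXiv:2001.08727.

[14] A. C. Reed and M. K. Reiter, "Optimally hiding object sizes with constrained padding," arXiv:2108.01753.
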